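# Tight Bounds for Gaussian Randomization With Power Control in Max-Min-Fair Multigroup Multicast Beamforming

Claude

*Autonomous unpublished manuscript*

***Abstract*—A base station serves $G$ multicast groups of sizes $m_1,\ldots,m_G$ under a total power constraint and maximizes the smallest signal-to-interference-plus-noise ratio (SINR). The standard method solves a semidefinite relaxation (SDR), draws $L$ Gaussian candidates, and optimizes the group powers for each candidate. Chang, Luo and Chi bounded the approximation ratio by $\mathcal O(\sum_k m_k)$, even without power control, and conjectured $\mathcal O(\max_k m_k)$. This paper determines the worst-case ratio of the standard method up to absolute constants, for all $L$, all $G\ge2$ and all group sizes of at least four. For groups of equal size $m$, the ratio is $\Theta(m\sqrt{G\log G})$ when $L$ is fixed and $\Theta(m\sqrt G)$ when $L$ is a fixed positive power of $G$. The conjectured order requires $L$ to be exponential in $G$. The lower bound holds for every rule that chooses $L$ candidates in the ranges of the SDR matrices without otherwise seeing the channels, so Gaussian sampling is order-optimal among such rules. For real-valued problems, the ratios are squared.**

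***Index Terms*—Approximation bound, Lovász local lemma, multicast, power control, semidefinite relaxation.**

## I. Introduction

Multigroup multicast beamforming lets an antenna array send several streams over one band, each to its own group of receivers. The max-min-fair design problem is NP-hard [2], [3]. Karipidis, Sidiropoulos and Luo [2] proposed to solve its SDR, draw random beam directions from the solution, and then optimize the power of each beam. The method remains a common benchmark, and the number of candidates that it needs has been observed to grow quickly with the size of the system [4].

For one group of $m$ receivers, Luo, Sidiropoulos, Tseng and Zhang [5] proved that the relaxation gap is $\Theta(m)$ in the worst case for complex data, and $\Theta(m^2)$ for real data. For several groups with $M$ receivers in total, Chang, Luo and Chi [1] obtained ratios of $30M$ and $80M^2$. They analyzed a simplified procedure that scales all beams by a common factor. Later work treats additional power constraints and rank-two Alamouti transmission [6], [7], again in terms of $M$. We know of no worst-case analysis that exploits the power control step.

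The tightness example in [1] concerns a more general fractional program. For beamforming itself, [1] conjectures that the ratio is linear in the largest group size, citing the simulations in [2]. The ratio in question is the larger of the relaxation gap and the loss due to rounding.

We show that the rounding loss violates this conjecture, with or without power control, unless exponentially many candidates are drawn. We also show that power control improves the order of the bound in [1], and we determine by how much. For complex data, a fixed number of candidates and groups of at least four receivers, the answer is the Euclidean norm of $(m_1,\ldots,m_G)$ times an entropy factor.

The lower bound comes from pairs of groups that interfere with each other. The matching upper bound shows that no other interference pattern is worse by more than a constant factor.

## II. Semidefinite Relaxation and Rounding

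Let $\mathbb F=\mathbb C$ and $\beta=2$, or $\mathbb F=\mathbb R$ and $\beta=1$. The base station has $N$ antennas. The groups $\mathcal G_1,\ldots,\mathcal G_G$ have sizes $m_1\ge\cdots\ge m_G$, and $M=\sum_km_k$. Receiver $i$ has a nonzero channel correlation matrix $\mathbf R_i\succeq\mathbf 0$ and noise variance $\sigma_i^2>0$. For beamformers $\boldsymbol w_k\in\mathbb F^N$ and $i\in\mathcal G_k$,

$$\mathrm{SINR}_i=\frac{\boldsymbol w_k^H\mathbf R_i\boldsymbol w_k}{\sum_{j\ne k}\boldsymbol w_j^H\mathbf R_i\boldsymbol w_j+\sigma_i^2}.$$

The design problem and its relaxation are

$$u^\star=\max_{\sum_k\|\boldsymbol w_k\|^2\le P}\ \min_i\ \mathrm{SINR}_i,\tag{1}$$

$$v^\star=\max_{\substack{\mathbf W_k\succeq\mathbf 0\\ \sum_k\operatorname{tr}\mathbf W_k\le P}}\ \min_{k,\ i\in\mathcal G_k}\ \frac{\operatorname{tr}(\mathbf R_i\mathbf W_k)}{\sum_{j\ne k}\operatorname{tr}(\mathbf R_i\mathbf W_j)+\sigma_i^2}.\tag{2}$$

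Table I gives the procedure of [2]. Its power control step is solved by bisection over linear programs. Its output satisfies $\hat u\le u^\star\le v^\star$.

**TABLE I. Gaussian Randomization With Power Control**

| Step | Operation |
|---|---|
| (S1) | Find an optimal solution $\{\mathbf W_k^\star\}$ of (2). |
| (S2) | Draw $L$ independent candidates $(\boldsymbol\xi_1,\ldots,\boldsymbol\xi_G)$. The $\boldsymbol\xi_k$ are independent centered Gaussian vectors with covariances $\mathbf W_k^\star$, circularly symmetric if $\mathbb F=\mathbb C$. |
| (S3) | For each candidate, solve (1) restricted to $\boldsymbol w_k=\sqrt{p_k}\,\boldsymbol\xi_k$ with $p_k\ge0$. Return the best value $\hat u$. |

The *common-scaling procedure* of [1] also requires $p_1=\cdots=p_G$.

A *blind procedure* replaces (S2) by any randomized rule that produces $L$ candidates with $\boldsymbol\xi_k\in\operatorname{range}(\mathbf W_k^\star)$, using only $\{\mathbf W_k^\star\}$, $P$ and the group sizes. The vectors may be arbitrarily dependent across groups and candidates. Step (S3) still has full knowledge of the channels. The procedure in Table I is blind.

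## III. Approximation Ratio

Let $\psi(s)=s\ln(e/s)$ for $0<s\le1$, and let $\ell=1+\ln L$. Define

$$\Psi(t)=\sum_{k=1}^G\psi\!\left(\frac{m_k^2}{t^2}\right),\qquad \Gamma=\min\{t\ge m_1:\ \Psi(t)\le\ell\}.\tag{3}$$

The function $\psi$ increases from $0$ to $1$ and satisfies $\psi(ab)\le\psi(a)\psi(b)$. Hence

$$\Psi(Dt)\le\psi(D^{-2})\,\Psi(t)\qquad(t\ge m_1,\ D\ge1).\tag{4}$$

*Theorem 1:* There is an absolute constant $c>0$ such that the following hold whenever $G\ge2$, $m_G\ge4$ and $L\ge1$.

(a) For every blind procedure with $L$ candidates, there is an instance with the given group sizes on which

$$u^\star/\hat u\ge c\,\Gamma^{2/\beta}$$

with probability at least $1-1/(eL)$.

(b) For the common-scaling procedure, the same statement holds with $\Gamma$ replaced by $m_1+M/\ell$.

In both parts, the instance has $N\le2G$, every $\mathbf R_i$ has rank one, and (2) has a unique solution.

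*Theorem 2:* There is an absolute constant $C$ such that, for every instance, every optimal solution of (2) and every $L\ge1$, the procedure in Table I satisfies

$$v^\star/\hat u\le C\,\Gamma^{2/\beta}$$

with probability at least $1-2^{-\sqrt L}$.

The ratio $\max\{v^\star/u^\star,u^\star/\hat u\}$ used in [1] lies between $u^\star/\hat u$ and $v^\star/\hat u$. For Table I, with $G\ge2$ and $m_G\ge4$, all three ratios therefore have worst-case order $\Gamma^{2/\beta}$. Two special cases show what this means.

### A. Equal Group Sizes

Let $m_k=m$ and $K=\max\{1,G/\ell\}$. Then $y=\Gamma^2/m^2$ solves $y=K\ln(ey)$, so $K\ln(eK)\le y\le3K\ln(eK)$. Table II lists the resulting ratios.

**TABLE II. Worst-Case $u^\star/\hat u$ for Complex Data, $G\ge2$ and $m\ge4$**

| Candidates | Common scaling | Power control |
|---|---|---|
| $L$ fixed | $\Omega(mG)$ | $\Theta(m\sqrt{G\log G})$ |
| $L=\lceil G^a\rceil$, $a>0$ fixed | $\Omega(mG/\log G)$ | $\Theta(m\sqrt G)$ |
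| $L\ge e^G$ | $\Omega(m)$ | $\Theta(m)$ |

For real data, every entry is squared. For fixed $L$, the orders $M$ and $M^2$ in [1] thus cannot be improved for the procedure analyzed there, even on beamforming instances.

For $\lambda\ge1$, the inequality $\Gamma\le\lambda m$ is equivalent to $\ell\ge G\psi(\lambda^{-2})$. A blind procedure therefore needs $L=e^{\Omega(G)}$ to reach the conjectured ratio.

### B. A Fixed Number of Candidates

Let $\|\boldsymbol m\|^2=\sum_km_k^2$, and let $H\le\ln G$ be the entropy of the probability vector $(m_k^2/\|\boldsymbol m\|^2)_k$. For $t^2=y\|\boldsymbol m\|^2$ with $y\ge1$, we have $\Psi(t)=(1+H+\ln y)/y$. Together with (4), this gives

$$\Gamma=\Theta\big(\|\boldsymbol m\|\sqrt{1+H}\big)\qquad\text{for fixed }L.$$

## IV. Lower Bound for Blind Procedures

Our examples use four unit vectors $\boldsymbol h_1,\ldots,\boldsymbol h_4\in\mathbb F^2$, with $\boldsymbol h_1=\boldsymbol e_1$. In the real case their angles are $0,\pi/4,\pi/2,3\pi/4$. In the complex case the last three are $(1,\sqrt2\,\omega)^T/\sqrt3$, where $\omega$ ranges over the cube roots of unity. In both cases $\sum_i\boldsymbol h_i\boldsymbol h_i^H=2\mathbf I$, and the matrices $\boldsymbol h_i\boldsymbol h_i^H$ span the self-adjoint $2\times2$ matrices.

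We also use their Naimark complement. Complete $[\boldsymbol h_1\cdots\boldsymbol h_4]/\sqrt2$ to a $4\times4$ unitary matrix over $\mathbb F$, and call its lower half $[\boldsymbol g_1\cdots\boldsymbol g_4]/\sqrt2$. Then

$$\sum_i\boldsymbol g_i\boldsymbol g_i^H=2\mathbf I,\qquad\sum_i\boldsymbol h_i\boldsymbol g_i^H=\mathbf 0,\qquad|\boldsymbol g_i^H\boldsymbol g_j|=|\boldsymbol h_i^H\boldsymbol h_j|.\tag{5}$$

After rotating the lower half, we may assume that $\boldsymbol g_1=\boldsymbol e_2$.

*Example 1:* Let $N=P=2G$. Assign a block of two antennas to each group, and let $\boldsymbol\Pi_k$ be the projector onto block $k$. Pair the groups as $(1,2),(3,4),\ldots$, and write $k'$ for the partner of $k$. Fix $2\times2$ unitary matrices $\mathbf U_1,\ldots,\mathbf U_G$ over $\mathbb F$.

Let $n_k=m_k-3$. Choose a set $\mathcal Z_k$ of $n_k$ points, including $0$, from the grid of spacing $n_k^{-1/\beta}$ in $[0,1)^\beta\subset\mathbb F$. Each receiver of group $k$ is described by a pair $(\boldsymbol h,\boldsymbol g)$:

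- Four *anchor* receivers have the pairs $(\boldsymbol h_i,\boldsymbol g_i)$.
- For each nonzero $z\in\mathcal Z_k$, one receiver has $\boldsymbol h=(1,-\bar z)^T/\sqrt{1+|z|^2}$ and $\boldsymbol g=\boldsymbol e_2$.

The first anchor has the latter form with $z=0$. A receiver's channel vector is $\mathbf U_k\boldsymbol h$ on block $k$, $\mathbf U_{k'}\boldsymbol g/\sqrt2$ on block $k'$, and zero elsewhere. Its noise variance is $1/2$. If $G$ is odd, the last group has no $\boldsymbol g$ component and has noise variance $1$. ■

The second example adapts the covering construction of [5]. An extra antenna supplies a good beam that the relaxation does not use.

*Example 2:* The lines in $\mathbb F^2$ form a sphere of dimension $\beta$. Using a net of this sphere, extend $\boldsymbol h_1,\ldots,\boldsymbol h_4$ to $m_1$ unit vectors such that

$$\min_i|\boldsymbol h_i^H\boldsymbol d|^2\le C_0m_1^{-2/\beta}\|\boldsymbol d\|^2\qquad\text{for all }\boldsymbol d\in\mathbb F^2,$$

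where $C_0$ is absolute. Any two of the first four vectors are independent. We can therefore fix nonzero scalars $c_1,\ldots,c_4$ with $|c_i|\le1/2$ and $\sum_{i\le4}\bar c_i\boldsymbol h_i=\mathbf 0$. Put $c_i=c_1$ for $i>4$.

Group 1 has channels $(\boldsymbol h_i^T,c_i)^T$ on three antennas. Each other group hears one private antenna, with power gain $G-1$. All noise variances are $1$, and $P=3$.

The first four matrices $\mathbf R_i$ average to $\operatorname{diag}(1/2,1/2,\theta)$ on the three antennas, with $\theta\le1/4$. A value of at least $1$ in (2) thus needs power at least $2$ for group 1, and at least $1$ for the other groups together. Equality must hold throughout, so $\mathbf W_1$ is supported on the first two antennas and the first four constraints are tight. By the spanning property, $\mathbf W_1$ is the identity there. Hence $v^\star=1$ and the solution is unique.

Every blind procedure now has $\hat u\le3C_0m_1^{-2/\beta}$. Sending power $2$ on the third antenna gives $u^\star\ge2\min_i|c_i|^2$. Thus $u^\star/\hat u=\Omega(m_1^{2/\beta})$ for every $L$. ■

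### A. Proof of Theorem 1

We first establish two properties of Example 1.

*Lemma 1:* In Example 1, $u^\star\ge1/6$, and the unique solution of (2) is $\mathbf W_k^\star=\boldsymbol\Pi_k$, whatever the matrices $\mathbf U_k$.

*Proof:* The matrices $\boldsymbol\Pi_k$ give every receiver the value $1$. Suppose that a feasible $\{\mathbf W_k\}$ has value at least $1$. Put $a_k=\operatorname{tr}(\boldsymbol\Pi_k\mathbf W_k)$ and $b_k=\operatorname{tr}(\boldsymbol\Pi_{k'}\mathbf W_k)$.

By (5), the anchor matrices of a paired group average to $\boldsymbol\Pi_k/2+\boldsymbol\Pi_{k'}/4$. Averaging their constraints gives

$$a_k/2+b_k/4\ge b_{k'}/2+a_{k'}/4+1/2.$$

Adding the same inequality for $k'$ yields $a_k+a_{k'}\ge4+b_k+b_{k'}$. An unpaired group has $a_k\ge2$. Since $P=2G$, each $\mathbf W_k$ is supported on its own block and all anchor constraints are tight.

Write that block as $\mathbf U_k(\mathbf I+\boldsymbol\Delta_k)\mathbf U_k^H$. Tightness means that

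$$\boldsymbol h_i^H\boldsymbol\Delta_k\boldsymbol h_i=\tfrac12\boldsymbol g_i^H\boldsymbol\Delta_{k'}\boldsymbol g_i,\qquad i=1,\ldots,4.$$

By (5), the families $\{\boldsymbol h_i\boldsymbol h_i^H\}$ and $\{\boldsymbol g_i\boldsymbol g_i^H\}$ have the same Gram matrix, so a linear isometry maps one to the other. Since they span, $\|\boldsymbol\Delta_k\|_F=\|\boldsymbol\Delta_{k'}\|_F/2$. Exchanging $k$ and $k'$ shows that both matrices vanish. For an unpaired group, the spanning property gives $\boldsymbol\Delta_k=\mathbf 0$ directly.

Finally, take $\boldsymbol w_k=\sqrt2\,\mathbf U_k\boldsymbol f$ on block $k$. Here $\boldsymbol f=\boldsymbol e_1$ in the complex case and $\boldsymbol f=(\cos\frac\pi8,\sin\frac\pi8)^T$ in the real case. Every receiver has $|\boldsymbol h^H\boldsymbol f|^2\ge1/7$, so its SINR is at least $(2/7)/(3/2)>1/6$. ■

*Lemma 2:* Let $\boldsymbol d_1,\ldots,\boldsymbol d_G$ be independent and uniform on the unit sphere of $\mathbb F^2$. Put

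$$Z_k=\min_{z\in\mathcal Z_k}|d_{k,1}/d_{k,2}-z|^2,\qquad V_k=m_kZ_k^{\beta/2}.$$

For $0<y\le1$,

$$\Pr(V_k\le y)\ge y/100,\qquad\Pr(V_kV_{k'}\le y)\ge10^{-4}\psi(y).$$

*Proof:* The ratio $\zeta=d_{k,1}/d_{k,2}$ has density $\pi^{-1}(1+|\zeta|^2)^{-\beta}$ on $\mathbb F$. Let $r^\beta=y/(4n_k)$, which is at most $y/m_k$. The open balls of radius $r$ about the points of $\mathcal Z_k$ are disjoint and lie in $\{|\zeta|\le2\}$. Each has probability at least $r^\beta/25$. This proves the first bound.

It follows that $V_k$ is stochastically dominated by a variable that is uniform on $[0,1]$ with probability $1/100$ and infinite otherwise. The product of two independent uniform variables has distribution function $\psi$, which gives the second bound. ■

*Proof of Theorem 1:* (a) Fix $D\ge1$ with $\psi(D^{-2})\le1/50000$. If $\Gamma\le Dm_1$, Example 2 proves the claim. Otherwise $\Psi(\Gamma)=\ell$, and by (4) the number $t=\Gamma/D>m_1$ satisfies $\Psi(t)\ge50000\ell$.

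Use Example 1 with independent Haar-distributed $\mathbf U_k$. By Lemma 1, the candidates are independent of these matrices, and $\boldsymbol\xi_k$ lies in block $k$. Condition on the candidates and consider one of them. If some $\boldsymbol\xi_k$ vanishes, its value is zero. Otherwise the vectors $\boldsymbol d_k=\mathbf U_k^H\boldsymbol\xi_k/\|\boldsymbol\xi_k\|$ are independent and uniform. For any positive powers,

$$\min_{i\in\mathcal G_k}\mathrm{SINR}_i\le2Z_k\,\frac{\|\boldsymbol w_k\|^2|d_{k,2}|^2}{\|\boldsymbol w_{k'}\|^2|d_{k',2}|^2}.\tag{6}$$

The powers cancel when (6) is multiplied by its counterpart for $k'$. The candidate's value is therefore at most

$$2\sqrt{Z_kZ_{k'}}=2\left(\frac{V_kV_{k'}}{m_km_{k'}}\right)^{1/\beta}$$

for every pair. By Lemma 2 and independence, the value exceeds $2t^{-2/\beta}$ with probability at most

$$\exp\Big(-10^{-4}\sum_{j\le G/2}\psi(m_{2j-1}m_{2j}/t^2)\Big).$$

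Because the sizes are ordered, the sum is at least

$$\sum_{j\le G/2}\psi(m_{2j}^2/t^2)\ge\frac{\Psi(t)-1}{2}\ge20000\ell.$$

A union bound gives $\Pr(\hat u>2t^{-2/\beta})\le Le^{-2\ell}\le1/(eL)$. By averaging, this holds for some fixed choice of the $\mathbf U_k$. Since $u^\star\ge1/6$, part (a) follows.

(b) Let $t=M/(2400\ell)$. If $t<m_1$, use Example 2. Otherwise use Example 1 with $\mathbf U_k=\mathbf I$, so that each $\boldsymbol\xi_k$ is standard Gaussian on its block. For the first member $k$ of each pair, consider the event

$$V_k\le m_k/t\quad\text{and}\quad\|\boldsymbol\xi_k\|\le|\xi_{k',2}|.$$

The two conditions are independent. The second has probability $1/4$ in the complex case and $1-1/\sqrt2$ in the real case. The event thus has probability at least $m_k/(400t)$. When it occurs, (6) bounds the value under common scaling by $2t^{-2/\beta}$.

These events are independent across pairs, and the first members contain at least $M/3$ receivers. A candidate avoids all the events with probability at most $e^{-M/(1200t)}=e^{-2\ell}$. The same union bound completes the proof. ■

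## V. A Matching Upper Bound

The obstruction in Example 1 is a cycle of length two in the interference graph. To prove Theorem 2, we show that good powers exist when the cycles through each group have small total weight. We then bound the probability of that event from below.

### A. Normalization

Consider one Gaussian candidate. Fix $t\ge m_1$ and put $x_k=m_k/t$. For $i\in\mathcal G_k$, let $I_i$ be the denominator in (2) at $\{\mathbf W_k^\star\}$. For $j\ne k$, define

$$S_i=\frac{\boldsymbol\xi_k^H\mathbf R_i\boldsymbol\xi_k}{\operatorname{tr}(\mathbf R_i\mathbf W_k^\star)},\qquad X_{ij}=\frac{\boldsymbol\xi_j^H\mathbf R_i\boldsymbol\xi_j}{\operatorname{tr}(\mathbf R_i\mathbf W_j^\star)},\qquad a_{ij}=\frac{\operatorname{tr}(\mathbf R_i\mathbf W_j^\star)}{I_i}.$$

Set $X_{ij}=1$ if $a_{ij}=0$. Since $v^\star>0$, the variable $S_i$ is well defined and almost surely positive.

An extra vertex $0$ accounts for the noise and the power budget. Put

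$$a_{i0}=\frac{\sigma_i^2}{I_i},\qquad X_{i0}=1,\qquad b_k=\frac{\operatorname{tr}\mathbf W_k^\star}{P},\qquad X_k=\frac{\|\boldsymbol\xi_k\|^2}{\operatorname{tr}\mathbf W_k^\star}.$$

From now on, sums over $j\ne k$ include $j=0$, so that $\sum_{j\ne k}a_{ij}=1$. With $\kappa=352^{-3}$, let

$$Y_i=t^{-2}S_i^{-\beta},\qquad\tilde Y_i=Y_i\,\mathbf 1\{Y_i\le\kappa^2/x_k^2\}.$$

Define two matrices on $\{0,\ldots,G\}$, with zero diagonals, by

$$T_{kj}=\sum_{i\in\mathcal G_k}\tilde Y_ia_{ij}X_{ij}^\beta,\quad T_{0k}=\frac{b_kX_k^\beta}8,\qquad A_{kj}=\frac1{m_k}\sum_{i\in\mathcal G_k}a_{ij},\quad A_{0k}=b_k$$

for $k\ge1$. Every row of $A$ sums to at most one.

A *cycle* means a simple directed cycle with at least two vertices, without a distinguished starting point. For a cycle or path $Q$, let $|Q|$ be its number of vertices. Let $T(Q)$ and $A(Q)$ be the products of the matrix entries along its edges.

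### B. Proof of Theorem 2

We need four lemmas. The first constructs the powers.

*Lemma 3:* Suppose that $\tilde Y_i=Y_i$ for all $i$, and that $\sum_{Q\ni k}T(Q)<1$ for every $k\in\{0,\ldots,G\}$, where the sum is over cycles. Then the candidate has value at least $v^\star/(16t^{2/\beta})$ in (S3).

*Proof:* Let $q_0=1$. For $k\ge1$, let $q_k>0$ be the total $T$-weight of the simple paths from $k$ to $0$.

A term of $\sum_jT_{kj}q_j$ consists of an edge out of $k$ followed by a simple path to $0$. The terms in which this path avoids $k$ sum to $q_k$. Every other term splits uniquely into a cycle through $k$ and a simple path from $k$ to $0$. Similarly, $\sum_kT_{0k}q_k$ is the total weight of the cycles through $0$. Hence

$$\sum_jT_{kj}q_j\le2q_k\quad(k\ge1),\qquad\sum_kb_kX_k^\beta q_k\le8.\tag{7}$$

Set $p_k=q_k^{1/\beta}$. For $i\in\mathcal G_k$, Jensen's inequality gives

$$Y_i\Big(\sum_{j\ne k}a_{ij}X_{ij}p_j\Big)^\beta\le Y_i\sum_{j\ne k}a_{ij}X_{ij}^\beta q_j\le2p_k^\beta.$$

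The beamformers $\sqrt{p_k}\,\boldsymbol\xi_k$ therefore satisfy

$$\mathrm{SINR}_i\ge v^\star\frac{S_ip_k}{\sum_{j\ne k}a_{ij}X_{ij}p_j}\ge\frac{v^\star}{2t^{2/\beta}}.$$

Their total power is $P\sum_kb_kX_kp_k$, which is at most $8P$ by (7) and Jensen's inequality. Dividing all powers by $8$ makes them feasible and reduces each SINR by a factor of at most $8$. ■

The next estimate plays the role of Lemmas 2 and 4 of [1]. It needs no bound on the rank.

*Lemma 4:* Let $S$ and $X$ be positive semidefinite quadratic forms in the same vector $\boldsymbol\xi_k$, each with mean one. The choice $X\equiv1$ is also allowed. For $\varepsilon>0$,

$$\mathrm E\big[(1+X^2)\mathbf 1\{S\le\varepsilon\}\big]\le11\varepsilon^{\beta/2}.$$

*Proof:* Write $S=\sum_r\lambda_r|\eta_r|^2$, where $\boldsymbol\eta$ is standard Gaussian and $\sum_r\lambda_r=1$. We have $\mathbf 1\{S\le\varepsilon\}\le e\cdot e^{-\beta S/(2\varepsilon)}$, and

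$$\mathrm E\,e^{-\beta S/(2\varepsilon)}=\prod_r(1+\lambda_r/\varepsilon)^{-\beta/2}\le\varepsilon^{\beta/2}.$$

Under the probability measure tilted by this exponential, $\boldsymbol\eta$ is centered Gaussian with covariance at most $\mathbf I$. There $X$ has mean at most $1$, and hence second moment at most $3$. The claim follows from $4e<11$. ■

In particular, for $i\in\mathcal G_k$ and any such $X$,

$$\mathrm E\big[(1+X^2)\mathbf 1\{Y_i\ge y\}\big]\le\frac{11}{t\sqrt y}.\tag{8}$$

The following lemma contains the main estimates. The logarithm in $\psi$ is needed only for cycles of length two.

*Lemma 5:* Put $w_Q=\min\{1,T(Q)\}$ for each cycle $Q$.

(a) For every vertex $k$ and every $n\ge2$, $\ \sum_{Q\ni k,\,|Q|=n}\mathrm Ew_Q\le8^{-n}$.

(b) For every $n\ge3$, $\ \sum_{Q\not\ni0,\,|Q|=n}\mathrm Ew_Q\le8^{-n}\sum_kx_k^2$.

(c) $\sum_{Q\not\ni0,\,|Q|=2}\mathrm Ew_Q\le484\,\Psi(t)$.

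The proof is in Appendix I. When $L$ is large, we must also handle large $\Psi(t)$, for which a union bound gives nothing. We use a version of the Lovász local lemma for weights.

*Lemma 6:* Let $(\xi_v)_{v\in V}$ be finitely many independent random elements. Let $\mathcal Q$ be a finite family of nonempty subsets of $V$, with repetitions allowed. For $Q\in\mathcal Q$, let $w_Q\ge0$ be a bounded function of $(\xi_v)_{v\in Q}$. If $\sum_{Q\ni v}2^{|Q|}\mathrm Ew_Q\le1$ for all $v$, then

$$\Pr\Big(\sum_{Q\ni v}w_Q<1\text{ for all }v\Big)\ge\exp\Big(-\sum_Q2^{|Q|}\mathrm Ew_Q\Big).$$

The proof is in Appendix II. It uses Shearer's independence polynomial [8], [9] and treats one variable at a time, an idea used by Harvey, Srivastava and Vondrák [10]. A local lemma for sums of nonnegative variables also appears in [11].

*Proof of Theorem 2:* Let $t=D\Gamma$, where $D$ is a large absolute constant. Apply Lemma 6 on $V=\{0,\ldots,G\}$, with a constant variable at vertex $0$. The family $\mathcal Q$ contains all cycles, weighted as in Lemma 5. It also contains each singleton $\{k\}$, $k\ge1$, weighted by the indicator that $\tilde Y_i\ne Y_i$ for some $i\in\mathcal G_k$.

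By (8), $\mathrm Ew_{\{k\}}\le11x_k^2/\kappa$. Since $x_k\le1/D$, Lemma 5(a) gives

$$\sum_{Q\ni k}2^{|Q|}\mathrm Ew_Q\le\frac{22}{\kappa D^2}+\sum_{n\ge2}4^{-n}\le1$$

for large $D$.

For the total sum, use Lemma 5(a) for the cycles through $0$, and parts (b) and (c) for the other cycles. Since $\sum_kx_k^2\le\Psi(t)$,

$$\sum_Q2^{|Q|}\mathrm Ew_Q\le\frac1{12}+\Big(\frac{22}\kappa+1937\Big)\Psi(t)\le\frac1{12}+\frac\ell4.$$

The last inequality holds for large $D$, because $\Psi(t)\le\psi(D^{-2})\ell$ by (4).

The event in Lemma 6 therefore has probability at least $e^{-1/3}L^{-1/4}\ge(\ln2)/\sqrt L$. On this event, all singleton weights vanish. Every cycle has $w_Q<1$, and so $w_Q=T(Q)$. Lemma 3 then applies.

All $L$ candidates fail with probability at most $2^{-\sqrt L}$. Otherwise $v^\star/\hat u\le16(D\Gamma)^{2/\beta}$. ■

## VI. Discussion

For equal groups of at least four receivers, complex data and fixed $L$, power control reduces the worst-case dependence on the number of groups from $G$ to $\sqrt{G\log G}$. Within the blind class, no change of sampling distribution improves this order.

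Letting $L\to\infty$ in Theorem 2 gives $v^\star/u^\star\le Cm_1^{2/\beta}$. The failure of the conjecture in [1] is thus due entirely to rounding.

Theorem 1 is not a computational hardness result. It does not cover procedures that consult the channels while generating directions, or that recombine beams from different candidates. We have not optimized the constants, and the exact order remains open when some groups have fewer than four receivers.

## Appendix I: Proof of Lemma 5

Let $2/3\le s\le1$ and $i\in\mathcal G_k$, and let $X$ be as in (8). Since $X^{\beta s}\le1+X^2$,

$$\mathrm E[X^{\beta s}\tilde Y_i^s]\le\frac{11s}t\int_0^{\kappa^2/x_k^2}y^{s-3/2}\,dy\le\frac{44}t\Big(\frac\kappa{x_k}\Big)^{2s-1}\le\frac{x_k^{2-2s}}{8m_k}.\tag{9}$$

Let $Q$ be a cycle of length $n$ that avoids $0$. Expand $T(Q)$ by choosing one receiver from each group on $Q$. In each term, $\boldsymbol\xi_k$ occurs only in the factor $\tilde Y_i$ of the edge leaving $k$ and in the factor $X^\beta$ of the edge entering $k$. Factors belonging to different groups are independent.

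We use the subadditivity of $y\mapsto y^s$, then (9), and then the concavity bound $m_k^{-1}\sum_ia_{ij}^s\le A_{kj}^s$. This gives

$$\mathrm E\,T(Q)^s\le8^{-n}A(Q)^s\prod_{k\in Q}x_k^{2-2s}.\tag{10}$$

*Part (a).* With $s=1$, (10) reads $\mathrm ET(Q)\le8^{-n}A(Q)$. The same expansion proves this for cycles through $0$, because $T_{0k}$ contains the factor $1/8$. Finally,

$$\sum_{Q\ni k,\,|Q|=n}A(Q)\le(A^n)_{kk}\le1.$$

*Part (b).* Take $s=1-1/n$, and note that $w_Q\le T(Q)^s$. For $k\in Q$, let $Q_k$ be the path obtained by deleting the edge that enters $k$. Each edge of $Q$ lies in $n-1$ of these paths, so

$$A(Q)^{1-1/n}\prod_{k\in Q}x_k^{2/n}=\prod_{k\in Q}\big(x_k^2A(Q_k)\big)^{1/n}\le\frac1n\sum_{k\in Q}x_k^2A(Q_k).$$

For fixed $k$, the paths $Q_k$ are distinct, start at $k$ and have $n-1$ edges. Their total $A$-weight is at most one. Summing (10) proves (b).

*Part (c).* Consider the cycle on $\{k,j\}$, labeled so that $x_k\ge x_j$. Fix $i\in\mathcal G_k$ and $i'\in\mathcal G_j$, and abbreviate $a=a_{ij}$ and $a'=a_{i'k}$. By subadditivity, $\mathrm Ew_Q\le\sum_{i,i'}E_{ii'}$, where

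$$E_{ii'}=\mathrm E\Big[(1+X_{i'k}^2)(1+X_{ij}^2)\min\{1,aa'\tilde Y_i\tilde Y_{i'}\}\Big].$$

We may assume that $aa'>0$. First integrate over $\boldsymbol\xi_k$. For $\alpha\ge0$, (8) and the bound $\tilde Y_i\le x_k^{-2}$ give

$$\mathrm E\big[(1+X_{i'k}^2)\min\{1,\alpha\tilde Y_i\}\big]\le\frac{11\sqrt\alpha}t\int_0^{\min\{1,\alpha/x_k^2\}}\frac{dy}{\sqrt y}=\frac{22}tf(\alpha),$$

where $f(\alpha)=\min\{\sqrt\alpha,\alpha/x_k\}$.

Next put $\alpha=aa'\tilde Y_{i'}$ and integrate over $\boldsymbol\xi_j$. The derivative $f'(y)$ equals $1/x_k$ below $x_k^2$ and $1/(2\sqrt y)$ above it. Using (8) again,

$$E_{ii'}\le\frac{242\sqrt{aa'}}{t^2}\int_0^{aa'/x_j^2}\frac{f'(y)}{\sqrt y}\,dy\le\frac{242\sqrt{aa'}}{t^2}\Big(2+\ln_+\frac{\sqrt{aa'}}{x_kx_j}\Big),\tag{11}$$

where $\ln_+=\max\{0,\ln\}$.

Let $r=\sqrt a\,x_k$, $r'=\sqrt{a'}\,x_j$ and $\lambda_k=\ln(e/x_k^2)$, so that $1\le\lambda_k\le\lambda_j$. Since $a'\le1$, the argument of the logarithm in (11) is at most $(r/r')x_k^{-2}$. The parenthesis is thus at most $2\lambda_k+r/r'$. Also,

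$$rr'(2\lambda_k+r/r')\le\lambda_k(r^2+r'^2)+r^2\le2\lambda_kr^2+2\lambda_jr'^2.$$

As $\sqrt{aa'}/t^2=rr'/(m_km_j)$, we obtain

$$E_{ii'}\le\frac{484}{m_km_j}\big(a\,\psi(x_k^2)+a'\,\psi(x_j^2)\big).$$

Summing over $i$ and $i'$ gives $\mathrm Ew_Q\le484\big(A_{kj}\psi(x_k^2)+A_{jk}\psi(x_j^2)\big)$. Summing over unordered pairs $\{k,j\}$ proves (c). ■

## Appendix II: Proof of Lemma 6

For deterministic weights $w\ge0$ and $S\subseteq V$, let

$$\Xi(S)=\sum_{\mathcal I}\prod_{Q\in\mathcal I}(-w_Q),$$

where $\mathcal I$ ranges over the families of pairwise disjoint members of $\mathcal Q$ contained in $S$. Thus $\Xi(\emptyset)=1$. For $v\notin S$ and $\Xi(S)>0$,

$$\rho(v,S):=\frac{\Xi(S\cup\{v\})}{\Xi(S)}=1-\sum_{Q:\ v\in Q\subseteq S\cup\{v\}}w_Q\,\frac{\Xi(S\setminus Q)}{\Xi(S)}.\tag{12}$$

Suppose that $\Xi$ is positive on the subsets of $S$, and that $v_1,v_2,\ldots$ enumerate $Q\setminus\{v\}$. Then

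$$\frac{\Xi(S)}{\Xi(S\setminus Q)}=\prod_{r=1}^{|Q|-1}\rho\big(v_r,(S\setminus Q)\cup\{v_1,\ldots,v_{r-1}\}\big).\tag{13}$$

Call $w$ *admissible* if $\Xi(S)>0$ for all $S\subseteq V$. Let $F(w)=\Xi(V)$ for admissible $w$, and let $F(w)=0$ otherwise.

For admissible $w$, (12) shows that $\Xi$ is nonincreasing under inclusion. Hence $F(w)\le1$. Moreover, (12) with $S=V\setminus\{v\}$ gives $\sum_{Q\ni v}w_Q<1$. The probability in the lemma is therefore at least $\mathrm EF(w)$.

We claim that, for each $v$, the function $F$ is convex in $(w_Q)_{Q\ni v}$ when the other weights are fixed. The values of $\Xi$ on subsets of $U=V\setminus\{v\}$ do not depend on $(w_Q)_{Q\ni v}$. If one of these values is nonpositive, then $F$ vanishes identically.

Suppose instead that they are all positive. Then

$$\rho(z,S)\ge\rho(z,S')\qquad\text{for }S\subseteq S'\subseteq U,\ z\in V\setminus S'.$$

This follows by induction on $|S'|$. By (13) and the induction hypothesis, each term subtracted in (12) can only grow when $S$ is replaced by $S'$. Any additional subtracted terms are nonnegative.

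Taking $z=v$ and $S'=U$ shows that $w$ is admissible exactly when $\Xi(V)>0$. Thus $F=\max\{0,\Xi(V)\}$. Since $\Xi(V)$ is affine in $(w_Q)_{Q\ni v}$, the claim follows.

Only the weights with $Q\ni v$ depend on $\xi_v$. By Jensen's inequality, averaging them over $\xi_v$ cannot increase $\mathrm EF$. Each averaged weight still depends only on the variables in its own set. Repeating this for every $v$ gives

$$\mathrm EF(w)\ge F(\mathrm Ew).$$

It remains to bound $F$ at the weights $\mathrm Ew$. By induction on $|S|$, (12), (13) and the hypothesis of the lemma give

$$\rho(v,S)\ge1-\sum_{Q:\ v\in Q\subseteq S\cup\{v\}}2^{|Q|-1}\mathrm Ew_Q\ge\frac12.$$

In particular, $\mathrm Ew$ is admissible. Add the vertices one at a time, and use $1-y\ge e^{-2y}$ for $0\le y\le1/2$. Each $Q$ is counted once, when its last vertex is added. Hence

$$F(\mathrm Ew)\ge\exp\Big(-\sum_Q2^{|Q|}\mathrm Ew_Q\Big).\qquad■$$
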